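\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\setcitestyle{square}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{EXAMPLE}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Un}{\mathcal{U}_n}
\newcommand{\Nn}{\mathcal{N}_n}

\begin{document}

\title{Symmetrization under dependence by a quantile shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the symmetrization inequality of
\citet{Hill2025a} for arbitrarily dependent random vectors in $\mathbb{R}^p$.
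The max-norms of the sample mean and of its block multiplier version are
coupled so that the first exceeds the second with probability at most their
Kolmogorov distance. Symmetrization and desymmetrization, for bounded and
unbounded data, then follow from one pointwise inequality. The scale factors in
the original result disappear, the symmetrization remainder is smaller, and no
diverging truncation level is needed. We also show that the original
desymmetrization bound is false as printed: its tail remainder has to account
for the multiplied sample. We prove it with that correction, and deduce a
maximal moment inequality.
\end{abstract}

\section{Introduction}

Consider centered random vectors $x_1,\dots,x_n$ in $\mathbb{R}^p$, with no
restriction on their dependence or on $p$, and multipliers
$\eta_1,\dots,\eta_n$ that are constant on blocks. With
$|y|_\infty:=\max_{1\le i\le p}|y_i|$, set
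\[
A:=\Big|\frac1n\sum_{t=1}^n x_t\Big|_\infty,\qquad
B:=\Big|\frac1n\sum_{t=1}^n \eta_tx_t\Big|_\infty,\qquad
\delta_n:=\sup_{z}\big|\PP(A\le z)-\PP(B\le z)\big|.
\]
For non-decreasing convex $\psi$ with $\psi(0)=0$ we prove
\begin{equation}\label{main}
\E\psi(A)\le \E\psi(B)+\D_n\le \E\psi(A)+\D_n+\D_n^*,
\end{equation}
with explicit remainders that vanish when $\delta_n=0$. The main result of
\citet[(1) and Proposition 2.2]{Hill2025a} has the form
\begin{equation}\label{hill}
\E\psi(A)\le \tfrac12\E\psi(2B)+\R_n(p)\le \tfrac12\E\psi(2A)+2\R_n(p),
\end{equation}
and we obtain it by applying \eqref{main} to $z\mapsto\psi(2z)/2$.

The two halves of \eqref{hill} have a different status. We prove the first,
symmetrization, in full and with a remainder no larger than the one in
\citet[(8)]{Hill2025a}. The second, desymmetrization, is false with that
remainder, even for Rademacher multipliers and vanishing Gaussian approximation
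errors (Example \ref{ex:desym}). We prove it after one change: the tail part of
$\R_n(p)$ is computed for both $\{x_t\}$ and $\{\eta_tx_t\}$, and the larger
value is used. Hill also prints the other part of $\R_n(p)$ with two different
constants; Remark \ref{rm:half} deals with the smaller one.

The only earlier argument we know is Hill's, which is also used for
$\psi(z)=z^q$ in \citet{Hill2025b}. It first treats bounded data, writing
$\E\psi(A)$ as a tail integral and changing variables, in both directions, by
means of $\psi^{-1}$ and $\psi'$. In the unbounded case the mean is split in two
by convexity, which produces the factors $1/2$ and $2$. The integral argument is
repeated on the truncated piece, the other piece is bounded by H\"older's and
Minkowski's inequalities, and desymmetrization is left to a separate argument.
Our proof has no preliminary bounded case, tail integral, change of variables or
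convex splitting, and it uses neither $\psi^{-1}$ nor $\psi'$. We put copies of
$A$ and $B$ in increasing order outside an event of probability $\delta_n$,
apply $\psi$, and take expectations.

The coupling is not new. Its existence is a case of results of
\citet{Strassen1965}, \citet{Makarov1982} and \citet{Ruschendorf1982}, and it
has been studied as a measure of approximate stochastic order by
\citet{delBarrio2018} and \citet{Kamihigashi2020}. We construct it directly and
use none of these results. Bounding the exceptional term by H\"older's
inequality and a moment of $|x_t|_\infty$ follows \citet{Hill2025a}.

Section \ref{sec:symm} proves \eqref{main} and reads off the bounded and
unbounded cases. Section \ref{sec:mom} gives the maximal moment inequality. The
examples, which play no part in the proof, are verified in the appendix.

Throughout, $\|\cdot\|_r$ is the $\mathcal{L}_r$-norm, $\I_E$ is the indicator
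of $E$, and $\wedge$ and $\vee$ denote minimum and maximum. Expectations of
non-negative variables take values in $[0,\infty]$, and $0\times\infty:=0$.

\section{Symmetrization}\label{sec:symm}

Denote by $\Psi$ the set of non-decreasing convex
$\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. Divide $\{1,\dots,n\}$ into
consecutive blocks $\mathfrak{B}_1,\dots,\mathfrak{B}_{\Nn}$ of equal length.
Take independent variables $\varepsilon_1,\dots,\varepsilon_{\Nn}$, independent
of the data, and put $\eta_t:=\varepsilon_l$ for $t\in\mathfrak{B}_l$.

\subsection{Dependence: the general bound}\label{sec:proof}

Fix $\psi\in\Psi$, $u\ge0$ and $r>1$. The remainders in \eqref{main} are
\begin{align*}
\D_n(\psi,u)&:=\delta_n\psi(u)+\{\delta_n\wedge\PP(A>u)\}^{1-1/r}
 \max_t\|\psi(|x_t|_\infty)\|_r,\\
\D_n^*(\psi,u)&:=\delta_n\psi(u)+\{\delta_n\wedge\PP(B>u)\}^{1-1/r}
 \max_t\|\psi(|\eta_tx_t|_\infty)\|_r.
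\end{align*}
The next two paragraphs are the whole proof.

Let $F$ and $G$ be the distribution functions of $A$ and $B$. Take $V$ uniform
on $(0,1)$ and let $W:=V+\delta_n\pmod 1$, which is again uniform. The quantiles
\[
\alpha:=\min\{z:F(z)\ge V\},\qquad \beta:=\min\{z:G(z)\ge W\}
\]
are distributed as $A$ and $B$. If $V<1-\delta_n$ then
$F(\beta)\ge G(\beta)-\delta_n\ge W-\delta_n=V$, so $\alpha\le\beta$. Hence
$\PP(\alpha>\beta)\le\delta_n$.

Either $\alpha\le\beta$, or $\beta<\alpha\le u$, or $\alpha>\beta\vee u$. As
$\psi$ is non-negative and non-decreasing,
\begin{equation}\label{point}
\psi(\alpha)\le\psi(\beta)+\psi(u)\,\I_{\alpha>\beta}
 +\psi(\alpha)\,\I_{\alpha>\beta\vee u}.
\end{equation}
Take expectations, with H\"older's inequality on the last term:
\begin{equation}\label{holder}
\E\psi(A)\le\E\psi(B)+\delta_n\psi(u)
 +\{\delta_n\wedge\PP(A>u)\}^{1-1/r}\,\|\psi(A)\|_r.
\end{equation}
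The map $y\mapsto\psi(|y|_\infty)^r$ is convex, so
$\psi(A)^r\le n^{-1}\sum_t\psi(|x_t|_\infty)^r$ and therefore
$\|\psi(A)\|_r\le\max_t\|\psi(|x_t|_\infty)\|_r$. This proves the first
inequality below. No relation between $\{x_t\}$ and $\{\eta_tx_t\}$ was used,
so exchanging them proves the second.

\begin{proposition}[Symmetrization: Dependence, General]\label{prop:main}
For all $n,p\ge1$, $\psi\in\Psi$, $u\ge0$ and $r>1$,
\[
\E\psi(A)\le\E\psi(B)+\D_n(\psi,u)\qquad\text{and}\qquad
\E\psi(B)\le\E\psi(A)+\D_n^*(\psi,u).
\]
\end{proposition}

\begin{remark}\label{rm:zero}
The level $u$ is kept only to match Hill's remainders. If $|\varepsilon_l|\le1$
and the norms below are finite, the choice $u=0$ gives
\begin{equation}\label{twosided}
|\E\psi(A)-\E\psi(B)|\le\delta_n^{1-1/r}\max_t\|\psi(|x_t|_\infty)\|_r.
\end{equation}
The constant $1$ on the right cannot be lowered, for any $r>1$ and any non-zero
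$\psi\in\Psi$. See the appendix.
\end{remark}

\begin{remark}
The proposition applies equally to $x_t-\tilde x_t$, where $\{\tilde x_t\}$ is
an independent copy of the sample. For independent blocks and Rademacher
multipliers we then have $\delta_n=0$. Both remainders vanish, and we recover
the identity behind classic symmetrization
\citep[Section 2.3]{vanderVaartWellner1996}.
\end{remark}

\subsection{Dependence: bounded and unbounded}

Hill's remainders involve a level $\Un>0$ and the Kolmogorov distances $\rho_n$
and $\rho_n^*$ from $\sqrt nA$ and $\sqrt nB$ to $|\boldsymbol{X}_n|_\infty$.
Here $\boldsymbol{X}_n$ is a centered Gaussian vector with the same coordinate
variances as $n^{-1/2}\sum_tx_t$. By scale invariance and the triangle
inequality,
\[
\delta_n\le\rho_n+\rho_n^*.
\]

If every $|x_t|_\infty\le\Un$ then $\PP(A>\Un)=0$. If also
$|\varepsilon_l|\le1$ then $\PP(B>\Un)=0$. Taking $u=\Un$ gives the bounded
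case, \citet[Proposition 2.1]{Hill2025a}, with the integral in its remainder
evaluated. The condition on the multipliers is absent there, but Example
\ref{ex:desym} shows that it cannot simply be dropped.

\begin{corollary}[Symmetrization: Dependence, Bounded]\label{cor:bounded}
Suppose $|x_t|_\infty\le\Un$ for all $t$, and let
$\R_n:=(\rho_n+\rho_n^*)\psi(\Un)$. Then $\E\psi(A)\le\E\psi(B)+\R_n$. If
$|\varepsilon_l|\le1$ for all $l$, then also
$\E\psi(B)+\R_n\le\E\psi(A)+2\R_n$.
\end{corollary}

For unbounded data put $\varphi(z):=\psi(2z)/2$. Then $\varphi\in\Psi$, and
$\psi\le\varphi$ by convexity and $\psi(0)=0$. The two terms of the remainder in
\citet[(8)]{Hill2025a} are
\[
\R'_{n,1}:=(\rho_n+\rho_n^*)\varphi(\Un),\qquad
\R'_{n,2}:=\PP(A\ge\Un)^{1-1/r}\max_t\|\varphi(|x_t|_\infty)\|_r,
\]
since the integral $n^{-1/2}\int_0^{\sqrt n\,\Un}\psi'(2v/\sqrt n)\,dv$ written
there equals $\varphi(\Un)$. The counterpart of $\R'_{n,2}$ for the multiplied
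sample is
\[
\R^*_{n,2}:=\PP(B\ge\Un)^{1-1/r}\max_t\|\varphi(|\eta_tx_t|_\infty)\|_r.
\]
Term by term, $\D_n(\varphi,\Un)\le\R'_{n,1}+\R'_{n,2}$ and
$\D^*_n(\varphi,\Un)\le\R'_{n,1}+\R^*_{n,2}$. Proposition \ref{prop:main} for
$\varphi$ therefore gives Hill's main result, with its second half corrected.

\begin{corollary}[Symmetrization: Dependence, Unbounded]\label{cor:unbounded}
For all $\psi\in\Psi$, $\Un>0$ and $r>1$,
\begin{align*}
\E\psi(A)&\le\tfrac12\E\psi(2B)+\R'_{n,1}+\R'_{n,2},\\
\tfrac12\E\psi(2B)&\le\tfrac12\E\psi(2A)+\R'_{n,1}+\R^*_{n,2}.
\end{align*}
In particular \eqref{hill} holds with
$\R_n(p)=\R'_{n,1}+(\R'_{n,2}\vee\R^*_{n,2})$.
\end{corollary}

The printed statement has $\R'_{n,2}$ in place of $\R^*_{n,2}$. It follows from
the corollary whenever $\R^*_{n,2}\le\R'_{n,2}$. In general it fails, because
large block sums can cancel in $A$ without cancelling in $B$.

\begin{example}[Cancelling blocks]\label{ex:desym}
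Let $p=1$, let $\Nn$ be even, and let $\psi\in\Psi$ be non-zero. Take Rademacher
variables $g_t$ and $\varepsilon_l$, and a variable $\zeta$ equal to $\pm1$ with
probability $1/(2n)$ each and to $0$ otherwise, all independent. Set
\[
x_t:=g_t+(-1)^lL\zeta\qquad\text{for }t\in\mathfrak{B}_l.
\]
There are $L=L_n$ and $\Un\to\infty$ for which $\rho_n$, $\rho_n^*$,
$\R'_{n,1}$, $\R'_{n,2}$ and $\E\psi(2A)$ all tend to $0$, while
$\E\psi(2B)\to\infty$. With $L=0$ and the multipliers scaled by a large constant,
the last inequality of Corollary \ref{cor:bounded} fails.
\end{example}

\begin{remark}\label{rm:half}
The display that introduces $\R'_{n,1}$ in \citet[Section 2.2]{Hill2025a} has an
extra factor $1/2$, which is absent from his (8). With this smaller constant,
symmetrization still follows from Proposition \ref{prop:main} whenever
$\psi(2\Un)\ge4\psi(\Un)$, for instance for $\psi(z)=z^q$ with $q\ge2$. For any
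$\psi\in\Psi$, both inequalities of Corollary \ref{cor:unbounded} hold with the
smaller constant if the tail probabilities are taken at $\Un/2$, because
$\varphi(\Un/2)\le\varphi(\Un)/2$. Without some such proviso the smaller
constant is wrong.
\end{remark}

\begin{example}[Perfect dependence]\label{ex:const}
Let $p=1$ and $x_t:=L\xi$ for all $t$, where $L>0$ and
$\xi,\varepsilon_1,\dots,\varepsilon_{\Nn}$ are independent Rademacher
variables. For $\psi(z)=z$, $\Un=1.1L$ and $\Nn\ge400$ we have
$\E A>\E B+\tfrac12\R'_{n,1}+\R'_{n,2}$.
\end{example}

\section{Application: maximal moment inequality}\label{sec:mom}

Now take $\psi(z)=z^q$ with $q\ge1$, and suppose $\E\varepsilon_l=0$ and
$|\varepsilon_l|\le c$. Hoeffding's moment inequality
\citep[Lemma 14.14]{BuhlmannVanDeGeer2011} states that for real constants
$s_{i,l}$ and $p\ge e^{q-1}$,
\[
\E\max_{1\le i\le p}\Big|\sum_l\varepsilon_ls_{i,l}\Big|^q
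\le\{2c^2\ln(2p)\}^{q/2}\max_{1\le i\le p}\Big(\sum_ls_{i,l}^2\Big)^{q/2}.
\]
Adding zero coordinates extends it to every $p$, with
$\bar p:=p\vee\lceil e^{q-1}\rceil$ inside the logarithm. Apply it conditionally
on the data to the block sums
$\mathcal{S}_{n,l}(i):=\sum_{t\in\mathfrak{B}_l}x_{i,t}$. This bounds $\E B^q$,
and Proposition \ref{prop:main} gives an inequality of the type of
\citet{Nemirovski2000}.

\begin{theorem}\label{th:mom}
Let $r>1$ and $\mathcal{M}_n:=\max_t\|\,|x_t|_\infty\|_{qr}$. For every
$u\ge0$,
\begin{align*}
\E A^q\le{}&\Big(\frac{2c^2\ln(2\bar p)}{n}\Big)^{q/2}\,
\E\Big(\max_i\frac1n\sum_{l=1}^{\Nn}\mathcal{S}_{n,l}^2(i)\Big)^{q/2}\\
&+\delta_nu^q+\{\delta_n\wedge\PP(A>u)\}^{1-1/r}\mathcal{M}_n^q.
\end{align*}
\end{theorem}

\begin{remark}
This is a corrected form of \citet[Theorem 3.1]{Hill2025a}. Any bound on
$\PP(A>u)$ may be inserted, and for $u=0$ none is needed. The first remainder is
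printed there with an additional factor $n^{-q/2}$, which is not valid. In the
model of Example \ref{ex:const} with $q=L=1$, $\Un=n^{1/4}$ and $\Nn\to\infty$,
that bound tends to $0$ although $\E A=1$. A valid remainder with this factor is
$n^{-q/2}\delta_n^{1-1/r}\|\sqrt nA\|_{qr}^q$, by \eqref{holder} with $u=0$.
\end{remark}

\subsection{Conclusion}

Symmetrization under arbitrary dependence reduces to a shift of quantiles and
the pointwise bound \eqref{point}. Convexity enters Proposition \ref{prop:main}
only to pass from a sample mean to single observations. Blocks, independence of
the multipliers and Gaussian approximations matter only when one goes on to show
that $\delta_n$ is small, and existing bounds on $\rho_n+\rho_n^*$ serve that
purpose unchanged.

\appendix

\section{Appendix: omitted proofs}

We use two elementary facts. Convexity gives $\psi(z)\le z\psi(1)$ for
$\psi\in\Psi$ and $z\in[0,1]$. The average of $m$ independent Rademacher
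variables has expected modulus at most $m^{-1/2}$. Write
$\bar\varepsilon:=\Nn^{-1}\sum_l\varepsilon_l$.

\medskip\noindent\textbf{Proof for Remark \ref{rm:zero}.}
Let $p=1$, take Rademacher multipliers, and set $x_t:=\zeta$ for all $t$, where
$\zeta=\pm1$ with probability $\theta/2$ each and $\zeta=0$ otherwise,
$0<\theta\le1$. Then $A=|\zeta|$ and $B=|\zeta\bar\varepsilon|$, so
$\delta_n\le\theta$. The right side of \eqref{twosided} is at most
$\theta^{1-1/r}\theta^{1/r}\psi(1)=\theta\psi(1)$. The left side is at least
$\theta\psi(1)(1-\Nn^{-1/2})$. Let $\Nn\to\infty$. \qed

\medskip\noindent\textbf{Proof for Example \ref{ex:desym}.}
The terms in $L$ cancel in the sample mean, so $A=|n^{-1}\sum_tg_t|\le1$. Thus
$\E\varphi(A)\le\varphi(1)n^{-1/2}$, and $\R'_{n,2}=0$ for $\Un>1$. Also
$\rho_n$ does not depend on $L$, and $\rho_n\to0$ by the central limit theorem.
Given $\zeta=0$, $B$ has the law of $A$. Hence $\delta_n\le1/n$ and
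$\rho_n^*\le\rho_n+1/n$. If $\Un\to\infty$ slowly enough, then uniformly in $L$,
\[
\R'_{n,1}\le(2\rho_n+1/n)\varphi(\Un)\to0.
\]
With probability $2^{-\Nn}/n$ we have $\zeta\ne0$ and $\varepsilon_l=(-1)^l$ for
every $l$, and then $B\ge L-1$. So for $L\ge1$,
\[
\E\varphi(B)\ge2^{-\Nn}n^{-1}\varphi(L-1).
\]
A non-zero member of $\Psi$ is unbounded, so $L_n$ can be chosen to make this
exceed $n$.

For the last claim take $L=0$, any $\Un\ge1$, and multipliers $C\varepsilon_l$.
Then $B=C$ with probability $2^{1-n}$, so $\E\psi(B)\to\infty$ as $C\to\infty$
with $n$ fixed. Meanwhile $\E\psi(A)+\R_n\le3\psi(\Un)$. \qed

\medskip\noindent\textbf{Proof for Example \ref{ex:const}.}
Here $A=L<\Un$, so $\R'_{n,2}=0$, and
$\E B=L\,\E|\bar\varepsilon|\le0.05L$. With $Z$ standard normal,
$\rho_n=\PP(|Z|<1)\vee\PP(|Z|>1)<0.69$, while $\rho_n^*\le1$. Therefore
$\tfrac12\R'_{n,1}\le\tfrac12\times1.69\times1.1L<0.93L$, and the three terms sum
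to less than $0.98L<\E A$. \qed

\end{document}
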